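\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}

\title{The Price of Superposition on Smoothly Colored Graphs with Many Files per Cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the graphical distributed storage problem, vertices are servers and each edge is a user who must recover a prescribed file from its two endpoints. A graph is smoothly colored if the servers form clusters, each cluster has its own library of files, and every user is attached to a server of the cluster that owns the requested file. Sahraei and Gastpar proposed to code each library optimally and superpose the results. They proved this optimal in two special cases and gave an example where it loses a factor of at least $9/8$. We study its worst-case loss on smoothly colored graphs with arbitrary libraries, measured against all codes, linear or not. With $N$ files, the worst-case loss is $\sqrt N$ to within an additive $1$. If every user is attached to at least one of $m$ main servers, it is $\Theta(m^{1/3})$. With $L$ clusters its supremum is $L$, and $O(L^9)$ servers suffice to reach any fixed fraction of $L$ below one. In terms of the total number $K$ of servers, we place it between $\Omega(K^{1/9})$ and $O(K^{1/3})$.
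\end{abstract}

\section{Introduction}

Classical distributed storage asks that one file be recoverable from every large enough set of servers \cite{dimakis}. The Graphical Distributed Storage Problem (GDSP) of Sahraei and Gastpar \cite{gdsp} allows many files and an arbitrary access pattern. In its graph version there are $K$ servers and $N$ independent files. A user is an edge, and the color of the edge names the file that must be decodable from its two endpoints. The quantity of interest is the least total memory $M^*$ that serves all users.

The main results of \cite{gdsp} concern \emph{smoothly colored graphs}, a model of regional content. The servers are divided into $L$ clusters and the files into $L$ libraries. A user who wants a file of library $\ell$ has at least one endpoint in cluster $\ell$. The \emph{superposition algorithm} solves the problem optimally for each library alone and adds up the memories. We call the ratio of its total memory to $M^*$ its \emph{loss}. Two theorems of \cite{gdsp} give conditions under which the loss is $1$. The first needs every library to be a single file, and the second needs one of two libraries to be a single file. Both also restrict the edges between clusters. An example with a larger library shows a loss of at least $13.5/12=9/8$.

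A region normally has many files, so it is natural to ask whether superposition stays close to optimal for general libraries. Smoothness gives some reason to hope so. In the standard examples of large gains from coding across files, both endpoints of an edge serve many libraries on an equal footing, and these graphs are not smoothly colored.

We show that smoothness does limit the loss, but only to a smaller power of the size of the problem. In Section~\ref{sec:files} we prove that the worst-case loss on smoothly colored graphs with $N$ files lies between $\sqrt N-1$ and $\sqrt N+1$. Without smoothness it is at least $N/2$.

In Section~\ref{sec:main} we turn to the other scenario that motivates \cite{gdsp}, in which every recovery involves one of a few powerful servers. For smoothly colored graphs with $m$ such main servers and any number of auxiliary ones, we prove that the worst-case loss is $\Theta(m^{1/3})$. Without smoothness it is at least $\sqrt m/2$. This cube-root law is our main result. Its upper bound relies on coding across files \emph{inside} each library, which the superposition algorithm permits.

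The extremal graphs for these two results have very many servers. We therefore also construct smoothly colored graphs with $O(L^9)$ servers on which the loss is nearly $L$, the most that $L$ clusters allow. In terms of $K$, the worst-case loss is thus between $\Omega(K^{1/9})$ and $O(K^{1/3})$. We do not determine this exponent. Finally, Section~\ref{sec:two} finds the exact suprema, $2$ and $3/2$, that result from dropping either hypothesis of the two-cluster theorem of \cite{gdsp}.

\subsection{Connections with earlier work}

To our knowledge, $9/8$ is the largest loss previously exhibited on a smoothly colored graph. Li and Sun \cite{lisun} study the same colored graphs with equal memories and investigate which graphs attain the highest rates. Sun and Jafar \cite{sunjafar} determine the capacity of perfectly smooth locally decodable codes. Smoothness there means that all servers are used equally for every file, which is a different notion from ours. In coded caching, Brunero and Elia \cite{brunero} show that, under uncoded placement, restricting users to cache only files of interest to them can cost an unbounded factor in delivery load. Their cache sizes are fixed in advance. Here each library may choose its own memory allocation and any code, so a gap must survive every reallocation of memory.

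We borrow several tools. From the proof of \cite[Theorem~2]{gdsp} we take the idea of allocating to a server its mutual information with a file, and that of fixing a file to a favorable value. The code in Theorem~\ref{thm:files} consists of subset sums, as in the Hadamard code and the basic two-server retrieval scheme of \cite{cgks}. Lemma~\ref{lem:sample} is the sampling argument of Katz and Trevisan \cite{kt}. Lemma~\ref{lem:cache} is the decentralized caching scheme of Maddah-Ali and Niesen \cite{man}; the view of caching as a bipartite GDSP is from \cite{gdsp}. Proposition~\ref{prop:design} uses the observation behind the Nisan--Wigderson generator \cite{nw}: once the coordinates outside one set are fixed, functions of sets that overlap it little have small tables.

\section{Graphs with Many Files per Cluster}
\label{sec:files}

We begin with the model of \cite{gdsp}. Write $[n]=\{1,\dots,n\}$. The files $A_c$, $c\in\cN$, are independent and uniform on $\mathbb F_q^F$, where $q$ is a sufficiently large prime. Entropies are in base $q$. Let $G=(\cV,E)$ be a simple graph in which every edge has one color from $\cN$. A \emph{code} for $G$ consists of a file length $F$ and a function $h_v$ of the files for each vertex $v$, such that
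\[
H(A_c\mid h_u,h_v)=0
\]
whenever $\{u,v\}$ is an edge of color $c$. For a given code we put
\[
M_v=\frac{H(h_v)}{F},\quad I_{v,c}=\frac{I(h_v;A_c)}{F},\quad M=\sum_{v\in\cV}M_v ,
\]
and call $M$ its \emph{cost}. Let $M^*(G)$ be the infimum of the costs of all codes. This agrees with the limit $F\to\infty$ used in \cite{gdsp}, because a code can be repeated on consecutive blocks and the leftover symbols copied to all servers.

\begin{definition}[Smooth coloring and loss]
Fix a partition of $\cN$ into libraries $\cN_1,\dots,\cN_L$. The graph $G$ is smoothly colored if $\cV$ has a partition into clusters $\cV_1,\dots,\cV_L$ such that every edge with a color in $\cN_\ell$ has an endpoint in $\cV_\ell$. Let $G_\ell$ consist of the edges with colors in $\cN_\ell$. For $E\neq\varnothing$, the memory and the loss of the superposition algorithm are
\[
\hat M(G)=\sum_{\ell=1}^L M^*(G_\ell),\qquad \lambda(G)=\frac{\hat M(G)}{M^*(G)} .
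\]
\end{definition}

The condition on the edges is a restatement of \cite[Definition~1]{gdsp}. A \emph{worst-case loss} always means the supremum of $\lambda$ over a class of graphs. We will use the known solution for one file.

\begin{proposition}[{\cite[Proposition~3]{gdsp}}]
\label{prop:lp}
If all edges of $G$ have the same color, then $M^*(G)$ is the minimum of $\sum_v y_v$ over all $y\ge0$ with $y_u+y_v\ge1$ on every edge $\{u,v\}$.
\end{proposition}

Call a graph a \emph{rainbow star forest} if it is a vertex-disjoint union of stars and no color is repeated within a star. Isolated vertices are allowed. The next lemma collects the elementary facts that we need.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item[(a)] Given a code for $G$ and a subgraph $G'$, the value $M^*(G')$ is at most the sum of $M_v$ over the non-isolated vertices of $G'$.
\item[(b)] If the edges of $G$ are split between $G'$ and $G''$, then $M^*(G)\le M^*(G')+M^*(G'')$.
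\item[(c)] For a rainbow star forest, $M^*$ equals the number of edges.
\item[(d)] In any code, $\sum_c I_{v,c}\le M_v$ for every $v$. For every edge $\{u,v\}$ of color $c$,
\begin{equation}
M_u+I_{v,c}\ge1. \label{eq:edge}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For (a), keep the code and empty the other vertices. For (b), repeat two codes until they have a common file length, and store both. For (c), the vertices of a star with $k$ edges determine $k$ independent files, so their memories sum to at least $k$. Storing the requested file at each leaf attains this. For (d), independence of the files gives
\[
\sum_c I(h_v;A_c)\le I\big(h_v;(A_c)_{c\in\cN}\big)\le H(h_v),
\]
and decodability gives
\[
F=I(A_c;h_u,h_v)\le I(A_c;h_v)+H(h_u).
\]
Dividing by $F$ proves both claims.
\end{IEEEproof}

Parts (a) and (b) show that $1\le\lambda(G)\le L$ for every graph. We can now find the worst-case loss in terms of the number of files.

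\begin{theorem}
\label{thm:files}
Every smoothly colored graph with at most $N$ files has $\lambda(G)\le\sqrt N+1$. For every $N\ge2$ there is such a graph with $\lambda(G)>\sqrt N-1$.
\end{theorem}

\begin{IEEEproof}
For the upper bound, fix a code for $G$ of cost $M$. Put
\[
n_\ell=|\cN_\ell|,\quad X_\ell=\sum_{v\in\cV_\ell}M_v,\quad J_\ell=\sum_{c\in\cN_\ell}\sum_{v\in\cV}I_{v,c}.
\]
Then $\sum_\ell X_\ell=M$, and $\sum_\ell J_\ell\le M$ by Lemma~\ref{lem:basic}(d).

For a color $c\in\cN_\ell$, set $y_v=M_v+I_{v,c}$ on $\cV_\ell$ and $y_v=I_{v,c}$ elsewhere. Every edge of color $c$ has an endpoint in $\cV_\ell$, so by \eqref{eq:edge} this vector is feasible in Proposition~\ref{prop:lp} for the edges of color $c$. Summing over $c\in\cN_\ell$ gives
\begin{equation}
M^*(G_\ell)\le n_\ell X_\ell+J_\ell. \label{eq:lib}
\end{equation}
We also have $M^*(G_\ell)\le M$. Hence
\[
M^*(G_\ell)\le\min\{n_\ell X_\ell,M\}+J_\ell\le\sqrt{n_\ell X_\ell M}+J_\ell .
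\]
By Cauchy--Schwarz, $\sum_\ell\sqrt{n_\ell X_\ell}\le\sqrt{NM}$. Thus $\hat M(G)\le(\sqrt N+1)M$, and we take the infimum over codes.

For the lower bound, let $\cP$ be a set of ordered pairs $(\ell,k)$ of distinct elements of $[L]$. There is one file for each pair, and $\cN_\ell$ consists of the pairs with first entry $\ell$. The clusters are
\[
\cV_\ell=\{(\ell,S):S\subseteq\cP\}.
\]
For each $c=(\ell,k)\in\cP$ and each $S\subseteq\cP$, join $(\ell,S)$ to $(k,S\triangle\{c\})$ by an edge of color $c$. The endpoints determine $c$ and $S$, so the graph is simple and has $|\cP|2^{|\cP|}$ edges. It is smoothly colored by construction.

Every edge of $G_\ell$ joins $\cV_\ell$ to another cluster. A vertex of $\cV_k$, $k\ne\ell$, lies on at most one such edge, and the edges at a vertex of $\cV_\ell$ have distinct colors. So $G_\ell$ is a rainbow star forest, and $\hat M(G)=|\cP|2^{|\cP|}$.

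Now let $(\ell,S)$ store $\sum_{c\in S}A_c$. The contents at the two ends of an edge of color $c$ differ by $\pm A_c$. This is a code of cost at most $L2^{|\cP|}$, and therefore
\begin{equation}
\lambda(G)\ge|\cP|/L. \label{eq:pairs}
\end{equation}
Let $j=\lfloor\sqrt N\rfloor$, $L=j+1$ and $|\cP|=\min\{N,j(j+1)\}$. Since $|\cP|\ge L$, all libraries can be taken nonempty. The right side of \eqref{eq:pairs} is $j$ or $N/(j+1)$, and both exceed $\sqrt N-1$.
\end{IEEEproof}

The proof also handles $L\ge2$ clusters with at most $n$ files each. By \eqref{eq:lib}, the loss is at most $\min\{n+1,L\}$. Choosing $\min\{n,L-1\}$ pairs for each library in \eqref{eq:pairs} gives a loss of at least $\min\{n,L-1\}$. These two bounds differ by exactly $1$.

Smoothness is needed for the square root. Color the edges of the $N$-cube by their directions and let each file be a library. Then $\hat M=N2^{N-1}$, while subset sums cost at most $2^N$. The loss is at least $N/2$.

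\section{Graphs with Few Main Servers}
\label{sec:main}

We say that $G$ has \emph{$m$ main servers} if some set $\cC$ of at most $m$ vertices meets every edge. In other words, its vertex cover number is at most $m$. The set $\cC$ may be spread over the clusters in any way, and the numbers of other servers, of files and of clusters are unrestricted.

We start with a family of graphs in which a common pool of servers works for all libraries at once. For positive integers $t_1,\dots,t_D$ and $U\subseteq[D]$, write $t(U)=\prod_{j\in U}t_j$.

\begin{proposition}
\label{prop:design}
Let $U_1,\dots,U_L\subseteq[D]$, and put
\[
\delta=\sum_{\ell=1}^L\sum_{k\ne\ell}\frac1{t(U_\ell\setminus U_k)},\qquad
m=\sum_{\ell=1}^L t([D]\setminus U_\ell).
\]
There is a smoothly colored graph with $L$ clusters, $m$ main servers and $t([D])+m$ vertices for which
\[
\lambda(G)\ge \frac{L}{1+\delta}.
\]
Its libraries have sizes $|\cN_\ell|=t(U_\ell)$, and all edges of $G_L$ lie inside $\cV_L$.
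\end{proposition}

\begin{IEEEproof}
Let $\cW=[t_1]\times\dots\times[t_D]$, and let $w_U$ denote the restriction of $w\in\cW$ to the coordinates in $U$. The elements of $\cW$ are the auxiliary servers. Library $\ell$ has a file $A_{\ell,y}$ for each assignment $y$ to the coordinates in $U_\ell$. There is a main server $(\ell,z)$ for each assignment $z$ to the coordinates outside $U_\ell$. For every $w$ and $\ell$, join
\[
w\quad\text{to}\quad(\ell,w_{[D]\setminus U_\ell})
\]
by an edge that requests $A_{\ell,w_{U_\ell}}$. Put the servers $(\ell,z)$ in $\cV_\ell$, and add $\cW$ to $\cV_L$. The graph is smoothly colored and has the stated sizes.

Each $G_\ell$ is a rainbow star forest whose leaves are the elements of $\cW$. Hence $M^*(G_\ell)=|\cW|$ and $\hat M(G)=L|\cW|$.

For a joint code, let $w$ store
\[
h_w=\sum_{k=1}^L A_{k,w_{U_k}} .
\]
Let $(\ell,z)$ store, for every $k\ne\ell$, all files $A_{k,y}$ such that $y$ agrees with $z$ on $U_k\setminus U_\ell$. If $w$ is adjacent to $(\ell,z)$, then these files include every summand of $h_w$ except the one from library $\ell$. The user subtracts them and obtains the requested file.

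There are $|\cW|/t(U_\ell)$ servers $(\ell,z)$, and each stores $\sum_{k\ne\ell}t(U_k\cap U_\ell)$ files. The cost is therefore
\[
|\cW|+|\cW|\sum_{\ell}\sum_{k\ne\ell}\frac{t(U_k\cap U_\ell)}{t(U_\ell)}=(1+\delta)|\cW|,
\]
which proves the bound.
\end{IEEEproof}

In this code a main server stores nothing from its own library. The files of the other libraries repeat among its neighbors, so they are cheap to store and cancel. Its own files do not repeat, which is why a library coded alone gains nothing from its main servers.

For the upper bound we need two lemmas that hold without smoothness. The first says that only few files can be recoverable from many disjoint pairs. Let $\nu_c$ be the size of a largest matching of color $c$, and let $\kappa=(1-e^{-1})^{-1}$.

\begin{lemma}[after \cite{kt}]
\label{lem:sample}
For every code of cost $M$ and every real $\tau\ge1$,
\[
\sum_{c\in\cN}\min\{\nu_c,\tau\}\le\kappa\sqrt\tau\,M .
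\]
\end{lemma}

\begin{IEEEproof}
Select each vertex independently with probability $\tau^{-1/2}$. The selected vertices determine every file that is requested on an edge between two of them. So the number of such files is at most their total memory, whose mean is $M/\sqrt\tau$. File $c$ is among them with probability at least
\[
1-(1-1/\tau)^{\nu_c}\ge1-e^{-\nu_c/\tau}\ge\kappa^{-1}\min\{\nu_c/\tau,1\},
\]
where the last step uses concavity of $1-e^{-x}$ on $[0,1]$. Summing over $c$ gives the claim.
\end{IEEEproof}

The second lemma supplies the code that we will use inside a library.

\begin{lemma}[after \cite{man}]
\label{lem:cache}
Suppose $G$ is bipartite, its sides have at most $m$ and at most $a$ vertices, and it uses at most $p$ colors. Then $M^*(G)\le2\sqrt{mpa}$.
\end{lemma}

\begin{IEEEproof}
We may assume that $m,p,a\ge1$ and that the first side is $[m]$. If $a\ge mp$, store all $p$ files on each vertex of $[m]$, at cost $mp\le\sqrt{mpa}$.

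Otherwise take a rational $\mu\in(0,1)$. For a suitable $F$, split each of the files into pieces $A_{c,T}$, $T\subseteq[m]$, of lengths $\mu^{|T|}(1-\mu)^{m-|T|}F$. A vertex $v\in[m]$ stores all pieces with $v\in T$, which takes memory at most $p\mu$. Let $u$ be a vertex of the other side, let $\Gamma(u)$ be its set of neighbors, and let $c(u,v)$ be the color of $\{u,v\}$. For each nonempty $T\subseteq[m]$, the vertex $u$ stores
\[
\sum_{v\in T\cap\Gamma(u)}A_{c(u,v),\,T\setminus\{v\}} .
\]
The summands have equal length, and the memory of $u$ is at most
\[
\sum_{T\ne\varnothing}\mu^{|T|-1}(1-\mu)^{m-|T|+1}\le\frac1\mu .
\]
Consider an edge $\{u,v\}$ of color $c$. The pieces $A_{c,T}$ with $v\in T$ are stored at $v$. If $v\notin T$, then $A_{c,T}$ occurs in the sum that $u$ stores for $T\cup\{v\}$, and all other terms of that sum are stored at $v$. So this is a code, of cost at most $mp\mu+a/\mu$. Let $\mu$ tend to $\sqrt{a/(mp)}$.
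\end{IEEEproof}

Apply the lemma to the complete bipartite graph $K_{m,m}$, colored by $m$ perfect matchings, with each file as a library. Then $\hat M=m^2$ and $M^*\le2m^{3/2}$, so the loss is at least $\sqrt m/2$. On smoothly colored graphs the exponent is smaller.

\begin{theorem}
\label{thm:main}
Every smoothly colored graph with $m$ main servers satisfies
\[
\lambda(G)\le5m^{1/3}+2 .
\]
For every $m\ge1$ there is such a graph with $\lambda(G)\ge\frac12\lfloor m^{1/3}\rfloor$.
\end{theorem}

\begin{IEEEproof}
For the lower bound, use Proposition~\ref{prop:design} with
\[
D=L=\lfloor m^{1/3}\rfloor,\quad t_j=L^2,\quad U_\ell=[L]\setminus\{\ell\}.
\]
There are $L^3\le m$ main servers. Since $U_\ell\setminus U_k=\{k\}$ for $k\neq\ell$, we have $\delta=L(L-1)/L^2<1$. So the loss is at least $L/2$.

For the upper bound, let $\cC$ be the set of main servers and fix a code for $G$ of cost $M$. We split each $G_\ell$ into four subgraphs and bound them separately, as Lemma~\ref{lem:basic}(b) allows.

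Put $\tau=m^{2/3}$. Call a color \emph{rare} if $\nu_c\le\tau$ and \emph{popular} otherwise. Let $R$ be the sum of $\nu_c$ over the rare colors. Let $p_\ell$ be the number of popular colors in $\cN_\ell$, and let $p=\sum_\ell p_\ell$. Lemma~\ref{lem:sample} gives
\begin{equation}
R+\tau p\le\kappa\,m^{1/3}M. \label{eq:budget}
\end{equation}
Define also
\[
m_\ell=|\cC\cap\cV_\ell|,\qquad a_\ell=|\{u\in\cV_\ell:M_u\ge1/2\}| .
\]
Because the clusters are disjoint,
\begin{equation}
\sum_\ell m_\ell\le m,\qquad\sum_\ell a_\ell\le2M. \label{eq:counts}
\end{equation}
Write each edge of $G_\ell$ as $\{u,v\}$, where $u$ is a fixed endpoint in $\cV_\ell$. The edge belongs to exactly one of the following classes.

\begin{itemize}
\item \emph{The color is rare.} Store each rare file $A_c$ at all $2\nu_c$ endpoints of a largest matching of color $c$. These vertices meet every edge of that color. Over all libraries, the cost is at most $2R$.

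\item \emph{The color is popular and $u\in\cC$.} Storing the $p_\ell$ popular files at each vertex of $\cC\cap\cV_\ell$ costs $m_\ell p_\ell$. By Lemma~\ref{lem:basic}(a), the optimum for this subgraph is also at most $M$. Hence it is at most $\sqrt{Mm_\ell p_\ell}$. By Cauchy--Schwarz and \eqref{eq:counts}, the sum over $\ell$ is at most $\sqrt{mpM}$.

\item \emph{The color is popular, $u\notin\cC$ and $M_u<1/2$.} If the color is $c$, then $I_{v,c}>1/2$ by \eqref{eq:edge}. Store $A_c$ at $v$. By Lemma~\ref{lem:basic}(d), at most $2M$ pairs $(v,c)$ have $I_{v,c}>1/2$. So the cost over all libraries is at most $2M$.

\item \emph{The color is popular, $u\notin\cC$ and $M_u\ge1/2$.} Here $v\in\cC$, because $\cC$ meets every edge. These edges form a bipartite graph between $\cC$ and at most $a_\ell$ vertices outside $\cC$, with at most $p_\ell$ colors. Lemma~\ref{lem:cache} bounds its optimum by $2\sqrt{mp_\ell a_\ell}$. By Cauchy--Schwarz and \eqref{eq:counts}, the sum over $\ell$ is at most $2\sqrt{2mpM}$.
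\end{itemize}

Let $b=1+2\sqrt2$. Adding the four bounds, and then using the arithmetic-geometric mean inequality and \eqref{eq:budget}, we get
\begin{align*}
\hat M(G)&\le2R+b\sqrt{mpM}+2M\\
&\le2R+2\tau p+\frac{b^2m}{8\tau}M+2M\\
&\le\Big(2\kappa+\frac{b^2}{8}\Big)m^{1/3}M+2M .
\end{align*}
Since $2\kappa<3.165$ and $b^2/8<1.833$, the constant in parentheses is less than $5$. Taking the infimum over codes completes the proof.
\end{IEEEproof}

The graph in the lower bound has $L^{2L}$ auxiliary servers. This leaves open the possibility that the loss grows only logarithmically with the size of the whole network. A different choice of the sets $U_\ell$ rules that out.

\begin{theorem}
\label{thm:poly}
For all $L\ge2$ and $0<\varepsilon\le1$, there is a smoothly colored graph with $L$ clusters and $O(L^9\varepsilon^{-9/2})$ vertices such that $\lambda(G)\ge L/(1+\varepsilon)$. The implied constant is absolute. Consequently, the worst-case loss on smoothly colored graphs with $L$ clusters equals $L$. On those with at most $K$ vertices, it is $\Omega(K^{1/9})$ and $O(K^{1/3})$.
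\end{theorem}

\begin{IEEEproof}
Let $D=2s$ and $t_j=2$ for all $j$. Choose $U_1,\dots,U_L$ independently and uniformly among the subsets of $[D]$ of size $s$. For $k\ne\ell$,
\begin{align*}
\mathbb E\,2^{-|U_\ell\setminus U_k|}
&=\binom{2s}{s}^{-1}\sum_{j=0}^s\binom sj^2 2^{-j}\\
&\le\frac{D+1}{2^D}\Big(\sum_{j=0}^s\binom sj2^{-j/2}\Big)^2\\
&=(D+1)\beta^D,
\end{align*}
where $\beta=(1+2^{-1/2})/2$. We have $\beta<0.854<2^{-2/9}$. So there is an absolute constant $C\ge1$ with $(D+1)\beta^D\le C2^{-2D/9}$ for all $D$. Some choice of the sets therefore has
\[
\delta\le CL^2\,2^{-2D/9}.
\]
Take the least even $D$ with $2^D\ge(CL^2/\varepsilon)^{9/2}$. Then $\delta\le\varepsilon$. Since $L\le2^{D/2}$, the graph of Proposition~\ref{prop:design} has
\[
2^D+L2^{D/2}\le2^{D+1}=O(L^9\varepsilon^{-9/2})
\]
vertices. This proves the first statement.

Letting $\varepsilon\to0$ and recalling that $\lambda\le L$ gives the second. For the third, take $\varepsilon=1$ and $L$ a small constant multiple of $K^{1/9}$. The upper bound is Theorem~\ref{thm:main} with $\cC=\cV$.
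\end{IEEEproof}

In these graphs each library alone needs at least $M^*(G)/(1+\varepsilon)$, almost as much as all libraries together. Merging libraries into $g$ nonempty groups before superposing therefore still loses a factor of at least $g/(1+\varepsilon)$.

\section{Graphs with Two Clusters}
\label{sec:two}

We return to the hypotheses of \cite{gdsp}. As in that paper, let $\cF_{k,j}$ be the set of vertices of $\cV_j$ that are joined to another cluster by an edge with a color in $\cN_k$. For $L=2$, \cite[Theorem~2]{gdsp} states that a smoothly colored graph has loss $1$ if both of the following hold:
\begin{gather}
|\cN_1|=1, \label{eq:single}\\
\cF_{2,1}=\cF_{2,2}=\varnothing. \label{eq:oneside}
\end{gather}
We determine what each condition guarantees without the other.

\begin{theorem}
\label{thm:two}
Among smoothly colored graphs with two clusters, the worst-case loss is exactly $2$ under \eqref{eq:oneside} alone, and exactly $3/2$ under \eqref{eq:single} alone.
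\end{theorem}

\begin{IEEEproof}
The loss never exceeds $L=2$. Apply Proposition~\ref{prop:design} with $D=L=2$, $U_1=\{1\}$ and $U_2=\{2\}$. All edges of $G_2$ lie inside $\cV_2$, so \eqref{eq:oneside} holds. The libraries have sizes $t_1$ and $t_2$, and
\begin{equation}
\lambda(G)\ge\frac2{1+1/t_1+1/t_2}. \label{eq:grid}
\end{equation}
This tends to $2$ as $t_1,t_2\to\infty$.

Now suppose that $\cN_1=\{1\}$. Fix a code of cost $M$ and put $J=\sum_vI_{v,1}$. Applying \eqref{eq:edge} in both directions shows that $y_v=(M_v+I_{v,1})/2$ is feasible for $G_1$ in Proposition~\ref{prop:lp}. Thus $M^*(G_1)\le(M+J)/2$.

Substituting any fixed value for $A_1$ in all the $h_v$ gives a code for $G_2$. Averaged over this value, its cost is
\[
\frac1F\sum_vH(h_v\mid A_1)=M-J .
\]
Hence $M^*(G_2)\le M-J$, and $\hat M(G)\le3M/2$.

To approach $3/2$, we modify the counterexample of \cite{gdsp}. Library $1$ is a file $B$, and library $2$ consists of files $B_1,\dots,B_n$. Let
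\[
\cV_1=[n]\times\{0,1\},\qquad\cV_2=\{z_0,z_1\}.
\]
For each $j\in[n]$, the edge between $(j,0)$ and $(j,1)$ requests $B$. For $i=0,1$, the edge between $z_i$ and $(j,i)$ requests $B_j$. Both subgraphs are rainbow star forests, so $\hat M(G)=3n$. Storing $B_j+iB$ at $(j,i)$, $B$ at $z_1$ and nothing at $z_0$ is a code of cost $2n+1$. The loss is at least $3n/(2n+1)$, which tends to $3/2$.
\end{IEEEproof}

The failures begin with very small libraries. By \eqref{eq:grid} with $t_1=2$ and $t_2=3$, condition \eqref{eq:single} cannot be relaxed even to $|\cN_1|\le2$. For $n=2$, the last graph in the proof is a cycle of six servers with loss at least $6/5$.

Theorem~\ref{thm:two} also settles what becomes of \cite[Theorem~1]{gdsp} for general libraries. That theorem assumes single-file libraries and
\begin{equation}
\cF_{k,j}\cap\cF_{\ell,j}=\varnothing\quad\text{for all } j \text{ and all } k\ne\ell. \label{eq:disjoint}
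\end{equation}
Under \eqref{eq:disjoint}, the edges that leave a cluster from a given vertex all belong to one library. So each vertex is non-isolated in at most two of the $G_\ell$, and Lemma~\ref{lem:basic}(a) gives $\lambda\le2$ for any number of clusters. Since \eqref{eq:oneside} implies \eqref{eq:disjoint} when $L=2$, the worst-case loss on smoothly colored graphs satisfying \eqref{eq:disjoint} is exactly $2$.

\section{Conclusion and Future Work}

On smoothly colored graphs with general libraries, the worst-case loss of superposition is within $1$ of $\sqrt N$ for $N$ files, is $\Theta(m^{1/3})$ for $m$ main servers, and is $L$ for $L$ clusters. The main question left open is the exponent in the total number of servers, which we have only placed in $[1/9,1/3]$. It would also be of interest to know whether the cube-root bound still holds when the vertex cover number is replaced by the treewidth.

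\end{document}
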